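# Near-Field Phase Retrieval without Compact Support: Exact Decay Thresholds for Uniqueness from a Single Hologram

Claude

*Autonomous unpublished manuscript*

**Abstract.** Propagation-based phase contrast imaging recovers the refraction and absorption of a specimen from near-field diffraction patterns. By a theorem of Maretzke, one such pattern determines every compactly supported object, whereas ambiguities occur if no localization is assumed. We determine exactly how much Gaussian decay can replace compactness of the support. For every reference wave admitted in Maretzke's theorem, we give an explicit critical rate $\gamma_*$ such that uniqueness among distributions decaying like $\exp(-\gamma x^2)$ holds if and only if $\gamma>\gamma_*$. This rate is up to three times that of the linearized problem.

Under plane wave illumination, the critical rate is $1/2$ for distributions but only $1/4$ for integrable objects, which moreover need Gaussian decay on one side only. In particular, an integrable or suitably smooth bounded object may fill an entire half-space. As an application, we prove uniqueness of phase contrast tomography without assuming compact support or the absence of phase wrapping.

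## 1 Introduction

Thin light-element samples absorb hard X-rays very weakly, but they shift the phase of the transmitted wave noticeably. Free-space propagation converts these shifts into interference fringes, which a detector records as a *hologram*. Only intensities are measured, so the reconstruction of the sample is a phase retrieval problem. The first question is whether its solution is unique.

Jonas and Louis [1] proved uniqueness from holograms at two distances, and Nugent's phase vortices [2] show that a single hologram is ambiguous in general. Maretzke [3, §3.4.4], [4] discovered that one hologram, known on any open set, does suffice if the object has compact support. He deduced uniqueness of tomography for compact specimens that cause no phase wrapping. Maretzke and Hohage [5] then proved Lipschitz stability of the *linearized* plane wave problem for objects supported in a strip. Novikov [6] and Nair and Novikov [7] obtained uniqueness for the Helmholtz equation outside a bounded scatterer. Hohage, Karimi and Müller [8] recently treated intensity correlations under partially coherent illumination of a bounded domain. All these results confine the object to a bounded set or a strip. We are not aware of a uniqueness theorem for the nonlinear single-hologram problem with general complex objects under a mere decay condition.

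This work contains three results. Lengths are measured in units of $(d/k)^{1/2}$, where $k$ is the wavenumber and $d$ the detector distance.

1. **Theorem 4.3** extends the main theorem of [3, 4], for all of its reference waves and in all dimensions, to distributions with Gaussian decay. The condition on the decay rate is necessary and sufficient.
2. **Theorem 5.2** concerns plane waves and objects that are integrable, or smooth and bounded. Decay like $\exp(-\gamma x_1^2)$ as $x_1\to+\infty$ suffices if $\gamma>1/4$. The hologram is needed only for $\xi_1\to+\infty$ and up to an error $O(\exp(-c\xi_1^2))$ with $4\gamma c>1$. Both inequalities are sharp.
3. **Corollary 6.1** removes both compactness and the bound on the phase shifts from the tomographic uniqueness result of [3, §3.5].

The proofs in [3, 4] use that the reference wave is an entire function of order two, while the object contributes only terms of order one. For objects with Gaussian tails, all terms may have order two. We instead compare the growth of the difference of two solutions along complex conjugate rays. The linearized statements below are variants of Hardy's uncertainty principle [9], one-sided forms of which are due to Nazarov [10] and to Escauriaza, Kenig, Ponce and Vega [11]. Our contribution is the nonlinear problem, whose threshold in general differs from Hardy's.

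Section 2 introduces the model and Section 3 the tools from complex analysis. Sections 4, 5 and 6 prove the three results. A technical lemma is proved in the appendix.

## 2 Physical Model

We use the paraxial model of [3] in $m\ge1$ lateral dimensions. Let $\mathcal F$ be the unitary Fourier transform with kernel $(2\pi)^{-m/2}e^{-i\xi\cdot x}$. Write $\xi^2=\sum_j\xi_j^2$ and $w(x)=e^{ix^2/2}$. Propagation to the detector is described by the *Fresnel propagator*

$$
\mathcal D\phi=\mathcal F^{-1}\big(e^{-i\xi^2/2}\mathcal F\phi\big)=e^{-im\pi/4}\,w\,\mathcal F(w\phi), \tag{2.1}
$$

which is a continuous bijection of $\mathscr S'(\mathbb R^m)$.

The specimen multiplies the incident probe $P$ by its transmission function $O$. Consider probes $P(x)=e^{-\lambda x^2}$, where either $\lambda=0$ (plane wave), or $\Re\lambda>0$ and $\Im\lambda\ne1/2$ (Gaussian beam). The hologram is then

$$
I=|\mathcal D(PO)|^2=\big|c_0e^{\alpha\xi^2}+\mathcal F\psi\big|^2,\qquad \psi=wP(O-1),\quad \alpha=\frac1{2i-4\lambda}\notin\mathbb R, \tag{2.2}
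$$

with a constant $c_0\neq0$. Plane waves correspond to $\alpha=-i/2$.

More generally, let $\mathscr S_c'$ denote the compactly supported distributions. Fix $\alpha\in\mathbb C\setminus\mathbb R$ and $\check P\in\mathscr S_c'(\mathbb R^m)\setminus\{0\}$, and put $p=\mathcal F\check P$. The forward operator and its linearization are

$$
F(\psi)=\big|p\,e^{\alpha\xi^2}+\mathcal F\psi\big|^2,\qquad F_{\rm lin}(\psi)=F(\psi)-|\mathcal F\psi|^2 .
$$

Maretzke's theorem states that $F$ is injective on $\mathscr S_c'$, even if the data are restricted to a non-empty open set. The version in [4] includes $F_{\rm lin}$. His formulation contains a smooth nowhere vanishing factor in front of $\psi$. We have absorbed it into $\psi$, since multiplication by it is a bijection of $\mathscr S_c'$.

For $\gamma>0$, we define the larger class

$$
\mathscr S'_\gamma=\{\psi\in\mathscr S'(\mathbb R^m): e^{\gamma'x^2}\psi\in\mathscr S'(\mathbb R^m)\text{ for all }0<\gamma'<\gamma\}\supset\mathscr S_c' .
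$$

It is invariant under multiplication by $w^{\pm1}$.

**Problem 2.1 (Phase Retrieval under Gaussian Decay).** *Find all $\gamma>0$ for which $F$ is injective on $\mathscr S'_\gamma$.*

## 3 Preliminaries: Holomorphic Functions of Order Two

In Sections 3 and 4 we write

$$
r=\frac1{4\gamma},\qquad B_r=\Big\{\mu\in\mathbb C:\Big|\mu+\frac r2\Big|\le\frac r2\Big\},\qquad S(\theta)=r\sin^2\theta=\max_{\mu\in B_r}\Re(\mu e^{2i\theta}).
$$

**Lemma 3.1 (Fourier Transforms under Gaussian Decay).**

(a) *For $\psi\in\mathscr S'_\gamma$, the transform $\mathcal F\psi$ extends to an entire function. For every $r'>r$ there are $C,n$ such that*
$$|\mathcal F\psi(\zeta)|\le C(1+|\zeta|)^n\exp(r'|\Im\zeta|^2),\qquad\zeta\in\mathbb C^m.$$

(b) *For $\mu\in B_r$, the distribution $\psi_\mu=\mathcal F^{-1}(p\,e^{\mu\xi^2})$ is a non-zero element of $\mathscr S'_\gamma$. It is a smooth function if $\mu\ne0$.*

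**Proof.** (a) Put $\gamma'=1/(4r')$ and $T=e^{\gamma'x^2}\psi\in\mathscr S'$. Then $\mathcal F\psi(\zeta)=T(\phi_\zeta)$, where $\phi_\zeta(x)=(2\pi)^{-m/2}e^{-\gamma'x^2-i\zeta\cdot x}$ depends holomorphically on $\zeta$ as an element of $\mathscr S$. Since

$$|\phi_\zeta(x)|=(2\pi)^{-m/2}e^{r'|\Im\zeta|^2}e^{-\gamma'|x-2r'\Im\zeta|^2},$$

every Schwartz seminorm of $\phi_\zeta$ obeys a bound of the asserted form.

(b) We have $\psi_0=\check P$. For $\mu\ne0$, the condition $\mu\in B_r$ means $\Re(1/\mu)\le-4\gamma$, and $\psi_\mu$ is a multiple of $\check P*e^{x^2/(4\mu)}$. This function is smooth and bounded by $C\exp(-\gamma x^2+C|x|)$. ∎

In particular, $F(\psi)$ and $F_{\rm lin}(\psi)$ are well-defined and real-analytic for $\psi\in\mathscr S'_\gamma$.

We say that $f$ has *quadratic growth* if $\log|f(z)|\le C(1+|z|^2)$. The *indicator* of an entire function of one variable with quadratic growth is

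$$H_f(\theta)=\limsup_{\rho\to\infty}\rho^{-2}\log|f(\rho e^{i\theta})|.$$

Clearly $H_{fg}\le H_f+H_g$ and $H_{f+g}\le\max(H_f,H_g)$. The Schwarz reflection $f^*(z)=\overline{f(\bar z)}$ has indicator $H_f(-\theta)$. A function $G$ is *trigonometrically convex* if

$$G(\varphi_2)\sin(\varphi_3-\varphi_1)\le G(\varphi_1)\sin(\varphi_3-\varphi_2)+G(\varphi_3)\sin(\varphi_2-\varphi_1)$$

whenever $\varphi_1<\varphi_2<\varphi_3<\varphi_1+\pi$.

We use the following classical facts. See [12, Ch. I] for (a) and (b), [13, §5.6] for (c), and [14, Ch. II] for (d).

**Theorem 3.2 (Classical Growth Theorems).**

(a) *Let $f\not\equiv0$ be entire with quadratic growth. Then $H_f$ is finite and continuous, and $\varphi\mapsto H_f(\varphi/2)$ is trigonometrically convex. For every $\varepsilon>0$ there is $\rho_\varepsilon$ such that $\log|f(\rho e^{i\theta})|\le(H_f(\theta)+\varepsilon)\rho^2$ for all $\theta$ and all $\rho\ge\rho_\varepsilon$.*

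(b) *Every finite, $2\pi$-periodic, trigonometrically convex function has the form $\varphi\mapsto\max_{\mu\in\Lambda}\Re(\mu e^{i\varphi})$ with a non-empty compact convex set $\Lambda\subset\mathbb C$.*

(c) *Let $f$ be holomorphic with quadratic growth in a sector of opening less than $\pi/2$, and continuous on its closure. If $f$ is bounded on both edges, it is bounded in the sector. If it tends to zero along both edges, it tends to zero uniformly in the sector as $|z|\to\infty$.*

(d) *If $f\not\equiv0$ is bounded and holomorphic in the upper half-plane and continuous on its closure, then $\int_{\mathbb R}(1+t^2)^{-1}\log|f(t)|\,dt>-\infty$.*

The next lemma is also standard. It allows us to disregard the zeros of $p$.

**Lemma 3.3 (Factors of Exponential Type).** *Let $q,g\not\equiv0$ be entire, with $q$ of exponential type and $g$ of quadratic growth. Then $H_{qg}=H_g$.*

**Proof.** Only $H_g\le H_{qg}$ needs proof. The mean of the subharmonic function $\log|q|$ over $\{|z|\le R\}$ is non-decreasing in $R$, and $\log^+|q|\le C(1+|z|)$. Hence the integral of $|\log|q||$ over this disc is $O(R^3)$.

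Let $0<\varepsilon<1$, and let $\Delta$ be the disc with centre $\rho e^{i\theta}$ and radius $\varepsilon\rho$. The sub-mean value inequality gives, for $\rho\ge1$,

$$\log|g(\rho e^{i\theta})|\le\sup_\Delta\log|qg|+C\rho/\varepsilon^2 .$$

Divide by $\rho^2$, and let first $\rho\to\infty$ and then $\varepsilon\to0$. Theorem 3.2(a), applied to $qg$, yields the claim. ∎

The following estimate limits how much faster a Fourier transform from Lemma 3.1 can grow along a ray than along its mirror image.

**Lemma 3.4 (Asymmetry Bound).** *Let $g\not\equiv0$ be entire with quadratic growth and $H_g\le S$. For every $\theta$, at least one of the angles $\vartheta\in\{\theta,\theta+\pi\}$ satisfies*

$$H_g(\vartheta)-H_g(-\vartheta)\le r|\sin2\theta| .$$

**Proof.** The function $G(\varphi)=\frac12\big(H_g(\varphi/2)+H_g(\varphi/2+\pi)\big)$ is finite, $2\pi$-periodic and trigonometrically convex. Let $\Lambda$ be the associated set from Theorem 3.2(b). Since $G(2\theta)\le S(\theta)$ for all $\theta$, comparison of support functions gives $\Lambda\subset B_r$.

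Choose $\mu\in\Lambda$ with $G(2\theta)=\Re(\mu e^{2i\theta})$. As $|\Im\mu|\le r/2$,

$$G(2\theta)-G(-2\theta)\le\Re\big(\mu e^{2i\theta}-\mu e^{-2i\theta}\big)=-2\,\Im\mu\,\sin2\theta\le r|\sin2\theta| .$$

The left-hand side is the average of the two differences in question. ∎

## 4 Phase Retrieval under Gaussian Decay

Put $a=-\Re\alpha$ and $b=|\Im\alpha|>0$.

### 4.1 Counter-Examples

We begin with two constructions of ambiguous pairs. The first is already present in the linearized problem.

**Example 4.1 (Linear Ambiguity).** Let $r\ge2b$. Then $\mu=-r/2+i\,\Im\alpha\in B_r$. The distinct objects $\psi_\pm=\pm i\psi_\mu\in\mathscr S'_\gamma$ satisfy

$$p\,e^{\alpha\xi^2}+\mathcal F\psi_\pm=p\,e^{i\Im\alpha\,\xi^2}\big(e^{-a\xi^2}\pm ie^{-r\xi^2/2}\big).$$

The two brackets are complex conjugates for real $\xi$. Hence $F(\psi_+)=F(\psi_-)$, and also $F_{\rm lin}(\psi_+)=F_{\rm lin}(\psi_-)$.

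In the second construction, the object contains a component as strong as the probe. Together they form a new reference wave with a smaller quadratic phase.

**Example 4.2 (Nonlinear Ambiguity).** Suppose that $\alpha$ belongs to the compact convex set

$$Z_r=B_r+i[-r,r].$$

Write $\alpha=\mu_0+it$ with $\mu_0\in B_r$ and $|t|\le r$. Both $\mu_1=\overline{\mu_0}$ and $\mu_2=(-r+it)/2$ lie in $B_r$. The distinct objects $\psi_\pm=\psi_{\mu_1}\pm i\psi_{\mu_2}\in\mathscr S'_\gamma$ satisfy, for real $\xi$,

$$p\,e^{\alpha\xi^2}+\mathcal F\psi_\pm=p\,e^{it\xi^2/2}\Big(2\,\Re\, e^{(\mu_0+it/2)\xi^2}\pm ie^{-r\xi^2/2}\Big).$$

Again $F(\psi_+)=F(\psi_-)$. If $a>0$, as for Gaussian beams, then $\psi_\pm$ are smooth functions. For a plane wave we may take $r=1/2$ and $\mu_0=0$. Then $\psi_\pm$ consists of a point mass and a Gaussian of modulus $Ce^{-x^2/2}$.

We now determine when at least one of the examples applies. The condition $\alpha\in Z_r$ reads

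$$0\le a\le r\quad\text{and}\quad b\le r+\sqrt{a(r-a)} .$$

For $a\ge0$, the last expression increases from $a$ to $\infty$ as $r$ runs through $[a,\infty)$. If $a\ge b$, the condition is therefore $r\ge a$. If $0\le a\le b$, it says that $r$ is at least the smaller root of $(b-r)^2=a(r-a)$, which lies in $[a,b]$. Consequently,

$$\big(r\ge2b\ \text{ or }\ \alpha\in Z_r\big)\iff r\ge r_*(\alpha), \tag{4.1}$$

where

$$
r_*(\alpha)=\begin{cases} b+\dfrac a2-\dfrac12\sqrt{a(4b-3a)}&\text{if }0\le a\le b,\\[4pt] a&\text{if }b\le a\le2b,\\[2pt] 2b&\text{if }a<0\text{ or }a\ge2b.\end{cases}
$$

### 4.2 Uniqueness Result

Outside the range of these two examples, there are no ambiguities at all.

**Theorem 4.3 (Exact Decay Threshold for Near-Field Phase Retrieval).** *Let $\alpha\in\mathbb C\setminus\mathbb R$ and $\check P\in\mathscr S'_c(\mathbb R^m)\setminus\{0\}$. Let $U\subset\mathbb R^m$ have positive Lebesgue measure, and let $\gamma>0$.*

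(a) *The map $\psi\mapsto F(\psi)|_U$ is injective on $\mathscr S'_\gamma$ if and only if*
$$\gamma>\gamma_*(\alpha):=\frac1{4r_*(\alpha)} .$$

(b) *The map $\psi\mapsto F_{\rm lin}(\psi)|_U$ is injective on $\mathscr S'_\gamma$ if and only if $\gamma>1/(8b)$.*

Necessity follows from Examples 4.1 and 4.2 together with (4.1). For sufficiency we may assume $U=\mathbb R^m$, because a real-analytic function that vanishes on a set of positive measure vanishes identically. We first treat one dimension.

**Proof of sufficiency for $m=1$.** Let $\psi\ne\tilde\psi$ in $\mathscr S'_\gamma$, and put $q=p$, $u=\mathcal F\psi$, $\tilde u=\mathcal F\tilde\psi$ and $g=u-\tilde u$. We use only the following consequences of Lemma 3.1 and the Paley–Wiener–Schwartz theorem:

$$
\begin{gathered}
q\not\equiv0\text{ is entire of exponential type},\qquad g\not\equiv 0,\\
u,\tilde u\text{ are entire of quadratic growth},\qquad H_u,H_{\tilde u}\le S .
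\end{gathered} \tag{4.2}
$$

In particular $H_g\le S$. Let $A(\theta)=\Re(\alpha e^{2i\theta})$ be the indicator of $e^{\alpha z^2}$. Then

$$|A(\theta)-A(-\theta)|=2b|\sin2\theta| . \tag{4.3}$$

(a) Let $r<r_*(\alpha)$ and suppose that $F(\psi)=F(\tilde\psi)$. The functions $f=qe^{\alpha z^2}+u$ and $\tilde f=qe^{\alpha z^2}+\tilde u$ satisfy $ff^*=\tilde f\tilde f^*$ on $\mathbb R$, and hence on $\mathbb C$. Since $g=f-\tilde f$, we obtain

$$fg^*=\tilde f\tilde f^*-f\tilde f^*=-\tilde f^*g,$$

that is,

$$e^{\alpha z^2}q\,g^*=-u\,g^*-\tilde f^*g .$$

Lemma 3.3 gives the indicator of the left-hand side exactly. Estimating the right-hand side from above, we find

$$A(\theta)+H_g(-\theta)\le\max\Big\{S(\theta)+H_g(-\theta),\ \max\{A(-\theta),S(\theta)\}+H_g(\theta)\Big\}.$$

All terms are finite. If $A(\theta)>S(\theta)$, the first entry of the outer maximum is smaller than the left-hand side. Therefore

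$$H_g(\theta)-H_g(-\theta)\ge A(\theta)-\max\{A(-\theta),S(\theta)\}\qquad\text{whenever }A(\theta)>S(\theta). \tag{4.4}$$

By (4.1), we have $2b>r$ and $\alpha\notin Z_r$. Separating $\alpha$ from the convex set $Z_r$ by a line yields an angle $\theta$ with

$$A(\theta)>\max_{\mu\in Z_r}\Re(\mu e^{2i\theta})=S(\theta)+r|\sin2\theta| . \tag{4.5}$$

This is an open condition, so we may assume $\sin2\theta\ne0$. The right-hand side is even in $\theta$, so we may also assume $A(\theta)\ge A(-\theta)$. Then (4.3) and $2b>r$ give

$$A(\theta)>A(-\theta)+r|\sin2\theta| . \tag{4.6}$$

Both (4.5) and (4.6) remain true with $\theta+\pi$ in place of $\theta$. By (4.4),

$$H_g(\vartheta)-H_g(-\vartheta)>r|\sin2\theta|\qquad\text{for both }\vartheta\in\{\theta,\theta+\pi\}.$$

This contradicts Lemma 3.4.

(b) If $F_{\rm lin}(\psi)=F_{\rm lin}(\tilde\psi)$, then $e^{\alpha z^2}qg^*=-e^{\bar\alpha z^2}q^*g$. By Lemma 3.3,

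$$H_g(\theta)-H_g(-\theta)=A(\theta)-A(-\theta)\qquad\text{for all }\theta .$$

For one of the choices $\theta=\pm\pi/4$, the right-hand side equals $2b$ at both $\theta$ and $\theta+\pi$. Lemma 3.4 forces $2b\le r$, that is, $\gamma\le1/(8b)$. ∎

**Proof of sufficiency for $m\ge2$.** Suppose that $\psi\ne\tilde\psi$ give the same data. The entire function $p\cdot\mathcal F(\psi-\tilde\psi)$ is not identically zero, so it is non-zero at some real point $(\xi_1,\xi')$. Fix this $\xi'\in\mathbb R^{m-1}$ and set

$$q(z)=p(z,\xi')e^{\alpha\xi'^2},\qquad u(z)=\mathcal F\psi(z,\xi'),\qquad\tilde u(z)=\mathcal F\tilde\psi(z,\xi').$$

These functions satisfy (4.2), and the data on the line $\mathbb R\times\{\xi'\}$ have the one-dimensional form treated above. The same contradiction results. ∎

Since $\mathscr S_c'\subset\mathscr S'_\gamma$ for every $\gamma$, Theorem 4.3 contains the main theorem of [3, 4]. It also shows that linearization can hide ambiguities. The nonlinear threshold exceeds the linear one precisely when $0\le a<2b$. Their ratio is $2$ for plane waves and attains its maximum $3$ at $a=b/3$.

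## 5 Plane Waves and Objects Extending to Infinity

For plane waves, Theorem 4.3 gives $\gamma_*=1/2$, but the critical example contains a point mass. We now show that the threshold drops to $1/4$ for a large class of functions, and that decay on one side is enough. With $h=O-1$, the hologram is

$$I(h)=|1+\mathcal Dh|^2 .$$

### 5.1 Mathematical Setting

Let $\mathbb X=L^1(\mathbb R^m)+W^{m+1,\infty}(\mathbb R^m)$. Its elements consist of an integrable part, which may be rough, and a regular bounded part, which need not decay.

Fix a smooth function $\chi$ on $\mathbb R$ with $0\le\chi(t)\le t^2$, $\chi(t)=0$ for $t\le0$ and $\chi(t)=t^2$ for $t\ge1$. Define

$$\mathbb X_\gamma=\{h: e^{\gamma'\chi(x_1)}h\in\mathbb X\text{ for all }0<\gamma'<\gamma\}.$$

Every $h\in\mathbb X$ supported in a half-space $\{x_1\le R\}$ lies in $\mathbb X_\gamma$ for all $\gamma$. By rotational invariance, the choice of the direction $x_1$ is immaterial.

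**Lemma 5.1 (Continuation of the Scattered Wave).** *Let $h\in\mathbb X_\gamma$ and $r>1/(4\gamma)$. Then $\mathcal Dh$ is bounded and continuous. For each $\xi'\in\mathbb R^{m-1}$, the function $u(t)=\mathcal Dh(t,\xi')$ tends to zero as $t\to+\infty$. It extends continuously to the closed upper half-plane and holomorphically to its interior, with*

$$|u(t+iy)|\le C\exp(-ty+ry^2)\qquad(t\in\mathbb R,\ y\ge0). \tag{5.1}$$

The proof is given in the appendix.

### 5.2 Uniqueness Result

**Theorem 5.2 (Uniqueness under One-Sided Decay).** *Let $\gamma,c>0$. The following statement holds if and only if $\gamma>1/4$ and $4\gamma c>1$:*

*If $h,\tilde h\in\mathbb X_\gamma$ satisfy, for almost every $\xi'\in\mathbb R^{m-1}$,*

$$I(h)(t,\xi')-I(\tilde h)(t,\xi')=O(e^{-ct^2})\qquad\text{as }t\to+\infty, \tag{5.2}$$

*then $h=\tilde h$. The constant in (5.2) may depend on $\xi'$, which is absent if $m=1$.*

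The proof rests on a one-dimensional statement. Its first step, taking logarithms where the reference wave dominates, is a classical device in phase retrieval (compare [15]). Its last step is the usual argument for the one-sided Hardy theorem (compare [9, 10]).

**Proposition 5.3 (One-Dimensional Case).** *Let $0<r<\min(1,c)$. Let $u,\tilde u$ be holomorphic in the upper half-plane and continuous on its closure. Assume that both satisfy (5.1) and tend to zero along the positive real axis. If*

$$|1+u(t)|^2-|1+\tilde u(t)|^2=O(e^{-ct^2})\qquad\text{as }t\to+\infty,$$

*then $u=\tilde u$.*

**Proof.** Write $z=t+iy$ and $g=u-\tilde u$.

*Step 1: Taking logarithms.* In the sector $\Sigma=\{0\le y\le t\}$, the bound (5.1) gives

$$|u(z)|+|\tilde u(z)|\le Ce^{-(1-r)ty}. \tag{5.3}$$

Thus $u$ and $\tilde u$ are bounded in $\Sigma$ and tend to zero along both edges. By Theorem 3.2(c), they tend to zero uniformly in $\Sigma$. All hypotheses are preserved if we replace $z$ by $z+R$ with $R>0$. We may therefore assume $|u|,|\tilde u|\le1/2$ throughout $\Sigma$.

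With the principal branch, put $L=\log(1+u)-\log(1+\tilde u)$. Then

$$\tfrac23|g|\le|L|\le2|g|\quad\text{in }\Sigma,\qquad|\Re L(t)|\le Ce^{-ct^2}\quad\text{for }t\ge0. \tag{5.4}$$

The last bound holds because $2\Re L=\log|1+u|^2-\log|1+\tilde u|^2$ and both intensities are at least $1/4$.

*Step 2: From the real part of $L$ to $L$.* Fix $s\in(r,c)$ and put $M=e^{sz^2}L$. By (5.4), $\nu(t)=\Re M(|t|)$ is bounded, continuous and integrable on $\mathbb R$. Define

$$Q(z)=\frac1{\pi i}\int_{\mathbb R}\frac{\nu(\tau)}{\tau-z}\,d\tau\qquad(y>0).$$

Then $|Q(z)|\le C/y$. Moreover, $\Re Q$ is the Poisson integral of $\nu$, so it is bounded and attains the boundary values $\nu$ continuously.

Hence the real part of $Y=M-Q$ tends to zero on the positive real axis. By the reflection principle for harmonic functions, $Y$ extends holomorphically to $\{|\arg z|<\pi/4\}$, with

$$Y(\bar z)=-\overline{Y(z)},\qquad|\Re Y(z)|\le Ce^{s|z|^2}.$$

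Since $r<1$, we can choose $\theta_1\in(0,\pi/4)$ so close to $\pi/4$ that

$$s\cos2\theta_1-\tfrac12(1-r)\sin2\theta_1<0 . \tag{5.5}$$

Let $\Sigma'=\{1+\rho e^{i\theta}:\rho\ge0,\ |\theta|\le\theta_1\}$. Discs of radius $1/2$ centred in $\Sigma'$ lie in the domain of $Y$. The interior gradient estimate for $\Re Y$ therefore gives $|Y'(z)|\le Ce^{s(|z|+1)^2}$ in $\Sigma'$. Integrating from the vertex shows that $Y$ has quadratic growth in $\Sigma'$.

On the upper edge $z=1+\rho e^{i\theta_1}$, the bounds (5.3) and (5.4) give

$$\log|M(z)|\le\rho^2\Big(s\cos2\theta_1-\tfrac12(1-r)\sin2\theta_1\Big)+C(1+\rho).$$

By (5.5), $M$ is bounded there. Also $Q$ is bounded on this edge away from the vertex, and $Y$ is continuous at the vertex. So $Y$ is bounded on the upper edge, and by symmetry on the lower one. By Theorem 3.2(c), $Y$ is bounded in $\Sigma'$.

For large $t$, the point $t+i$ lies in $\Sigma\cap\Sigma'$, so $M(t+i)=Y(t+i)+Q(t+i)$ remains bounded. With (5.4), we obtain

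$$|g(t+i)|\le Ce^{-st^2}\qquad(t\ge0). \tag{5.6}$$

*Step 3: Conclusion.* Fix $\sigma\in(r,s)$ and put $\Phi(z)=e^{\sigma z^2}g(z+i)$ in the closed first quadrant. By (5.1),

$$\log|\Phi(z)|\le C+\sigma(t^2-y^2)+r(y+1)^2 .$$

As $\sigma>r$, the function $\Phi$ is bounded in a sector $\theta_2\le\arg z\le\pi/2$ with some $\theta_2<\pi/2$. On the positive real axis, (5.6) gives $|\Phi(t)|\le Ce^{-(s-\sigma)t^2}$. Theorem 3.2(c), applied in $0\le\arg z\le\theta_2$, shows that $\Phi$ is bounded in the whole quadrant.

Thus $\zeta\mapsto\Phi(\sqrt\zeta)$ is bounded in the upper half-plane and decays exponentially along the positive real axis. Its logarithmic integral equals $-\infty$, so $\Phi\equiv0$ by Theorem 3.2(d). The identity theorem gives $g\equiv0$. ∎

**Proof of Theorem 5.2.** If $\gamma>1/4$ and $4\gamma c>1$, choose $r$ with $1/(4\gamma)<r<\min(1,c)$. Lemma 5.1 and Proposition 5.3 show that $\mathcal Dh(\cdot,\xi')=\mathcal D\tilde h(\cdot,\xi')$ on $\mathbb R$ for almost every $\xi'$. Since $\mathcal D$ is injective, $h=\tilde h$.

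If $\gamma\le1/4$, take $h_\pm=\pm i\,\mathcal D^{-1}(e^{-\xi^2/2})$. These functions have modulus $Ce^{-x^2/4}$, so they lie in $\mathbb X_\gamma$. Both have the hologram $1+e^{-\xi^2}$.

If $4\gamma c\le1$, take $h=\bar w\,e^{-\gamma x^2}\in\mathbb X_\gamma$ and $\tilde h=0$. By (2.1), $|\mathcal Dh|=Ce^{-\xi^2/(4\gamma)}$, so (5.2) holds. ∎

**Corollary 5.4 (Half-Spaces and Small Detectors).** *Assume plane wave illumination.*

(a) *For arbitrary $R,R'\in\mathbb R$, the objects $h\in\mathbb X$ supported in $\{x_1\le R\}$ are determined by their holograms on $\{\xi_1>R'\}$.*

(b) *For $\gamma>1/4$, the objects with $e^{\gamma x^2}h\in L^1(\mathbb R^m)$ are determined by their holograms on any set of positive measure. This fails for every $\gamma<1/4$.*

**Proof.** Part (a) is Theorem 5.2 with $\gamma=c=1$. In (b), we have $h\in\mathbb X_\gamma$, and the hologram is real-analytic by Lemma 3.1. Equal data on a set of positive measure therefore imply (5.2) for every $c$. The functions $h_\pm$ above show the failure for $\gamma<1/4$. ∎

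Part (a) depends both on the illumination and on the class $\mathbb X$. This can be seen from the familiar twin-image symmetry (compare [8, Lemma 4.3]).

**Example 5.5 (Twin Images).** Let $m=1$. Choose a smooth function $\Psi$ with $\Psi(0)\notin\mathbb R$ such that $\Psi=wP$ for $x\ge1$ and $\Psi(x)=\overline{(wP)(-x)}$ for $x\le-1$. Then $\tilde\Psi(x)=\overline{\Psi(-x)}$ has the same properties, $\tilde\Psi\ne\Psi$, and $\mathcal F\tilde\Psi=\overline{\mathcal F\Psi}$. These transforms are continuous functions; for $P=1$, the tails contribute Fresnel integrals.

The exit waves $\Psi/w$ and $\tilde\Psi/w$ therefore have equal holograms, and both agree with $P$ on $[1,\infty)$. For a Gaussian beam, they differ from $P$ by Schwartz functions, so half-space support of this perturbation does not ensure uniqueness. For $P=1$, the perturbations are smooth and bounded but have unbounded derivatives. Hence $\mathbb X$ cannot be replaced by $L^\infty$.

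## 6 Uniqueness of Tomographic Reconstruction

Let $N=k(\delta-i\beta)$, where $1-\delta+i\beta$ is the refractive index of the specimen. We regard $N$ as a function on $\mathbb R^2\times\mathbb R^{m-1}$, the first factor being the plane of rotation. With $n_\theta=(\cos\theta,\sin\theta)$, the transmission function at angle $\theta$ is

$$O_\theta=\exp(-i\mathcal R_\theta N),\qquad\mathcal R_\theta N(s,y)=\int_{\mathbb R}N(sn_\theta+\tau n_\theta^\perp,y)\,d\tau .$$

Let $\mathfrak D_\gamma$ consist of all $N$ such that $e^{\gamma x^2}N\in L^2(\mathbb R^{m+1})$ and $\Im\mathcal R_\theta N$ is essentially bounded above for each $\theta$. The second condition holds whenever $\beta\ge0$. The class contains all bounded specimens of compact support, and it places no restriction on the size of the phase shifts.

**Corollary 6.1 (Tomography with Arbitrary Phase Shifts).** *Let $P$ be a plane wave and $\gamma>1/4$, or let $P$ be a Gaussian beam as in (2.2) and $\gamma>0$ satisfy $\gamma+\Re\lambda>\gamma_*(\alpha)$. Let $V\subset[0,2\pi)$ and $U\subset\mathbb R^m$ have positive measure. Then the holograms $|\mathcal D(PO_\theta)|^2$ on $U$, for $\theta\in V$, determine $N$ uniquely in $\mathfrak D_\gamma$.*

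Phase wrapping is excluded by the known fact that integer-valued functions of Sobolev regularity $1/2$ are constant [16]. We include a proof of the case needed here. Related inversion results for wrapped projections are given in [17, 18].

**Lemma 6.2 (Integer-Valued Functions).** *If $v\in L^1(\mathbb R)$ is integer-valued and $\int|\sigma||\mathcal Fv(\sigma)|^2d\sigma<\infty$, then $v=0$.*

**Proof.** Since $\mathcal Fv$ is bounded, the assumption gives $v\in L^2$. Put $\eta(t)=\|v(\cdot+t)-v\|_{L^1}$. Integers satisfy $|j|\le j^2$, so Plancherel's theorem yields

$$\int_0^\infty\frac{\eta(t)}{t^2}\,dt\le\int_0^\infty\frac{\|v(\cdot+t)-v\|_{L^2}^2}{t^2}\,dt=C\int|\sigma||\mathcal Fv(\sigma)|^2d\sigma<\infty .$$

As $\eta(t)\to2\|v\|_{L^1}$ for $t\to\infty$, there is $T>0$ with $\eta\ge\|v\|_{L^1}$ on $[T,\infty)$. For $0<t\le T$ and $j=\lceil T/t\rceil$, the triangle inequality gives

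$$\|v\|_{L^1}\le\eta(jt)\le j\,\eta(t)\le2T\eta(t)/t .$$

The first integral can therefore converge only if $v=0$. ∎

**Proof of Corollary 6.1.** Let $N\in\mathfrak D_\gamma$ and $0<\gamma'<\gamma$. By the Cauchy–Schwarz inequality, $e^{\gamma'x^2}N$ is integrable. Hence $e^{\gamma'(s^2+y^2)}\mathcal R_\theta N$ is integrable for every $\theta$. The same holds with $O_\theta-1$ in place of $\mathcal R_\theta N$, because $|e^z-1|\le|z|\max(1,e^{\Re z})$. In particular,

$$wP(O_\theta-1)\in\mathscr S'_{\gamma+\Re\lambda}.$$

Now let $N,\tilde N\in\mathfrak D_\gamma$ give the same data. Corollary 5.4(b) for plane waves, or Theorem 4.3 for Gaussian beams, shows that $O_\theta=\tilde O_\theta$ for $\theta\in V$. With $E=(N-\tilde N)/(2\pi)$, this means that $\mathcal R_\theta E$ is integer-valued almost everywhere for $\theta\in V$.

By Fubini's theorem, almost every slice $E_y=E(\cdot,y)$ has two properties. First, $e^{\gamma|\cdot|^2}E_y\in L^2(\mathbb R^2)$. Second, $v_\theta=\mathcal R_\theta E(\cdot,y)\in L^1(\mathbb R)$ is integer-valued for almost every $\theta\in V$. Fix such a $y$. The Fourier slice identity $\mathcal Fv_\theta(\sigma)=\sqrt{2\pi}\,\mathcal FE_y(\sigma n_\theta)$ and polar coordinates give

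$$\int_0^{2\pi}\!\!\int_{\mathbb R}|\sigma||\mathcal Fv_\theta(\sigma)|^2\,d\sigma\,d\theta=4\pi\|E_y\|_{L^2}^2<\infty .$$

By Lemma 6.2, $v_\theta=0$ for almost every $\theta\in V$. The real-analytic function $\mathcal FE_y$ thus vanishes on a set of positive measure, so $E_y=0$. Hence $N=\tilde N$. ∎

Square integrability cannot be weakened to $L^p$ with $p<2$. For $m=1$, the function $N(x)=2(1-|x|^2)^{-1/2}$ on the unit disc lies in all these spaces. Its projections equal $2\pi$ for $|s|<1$ and zero otherwise, so it is invisible at every angle.

## 7 Summary and Conclusions

Compactness of the support in single-hologram phase retrieval can be replaced by Gaussian decay, and Theorem 4.3 gives the exact rate for every reference wave considered in [3, 4]. Two explicit constructions determine this rate. One is inherited from the linearized problem. The other uses interference between the probe and a strong component of the object, and it is absent from the linearized model.

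For plane waves and integrable objects, the scattered field vanishes at infinity and the critical rate falls from $1/2$ to $1/4$. Gaussian decay is then needed on one side only, so an empty half-space next to the specimen suffices for uniqueness. In tomography, square integrability of the specimen rules out phase-wrapping ambiguities, even for a small set of angles.

These results concern uniqueness, and their proofs use analytic continuation. They do not provide stability estimates for noisy data on a finite detector.

## Appendix: Proof of Lemma 5.1

The propagator $\mathcal D$ is convolution with $K(x)=e^{-im\pi/4}(2\pi)^{-m/2}e^{ix^2/2}$. We first show that

$$K=\sum_{|\kappa|\le m+1}\partial^\kappa K_\kappa\qquad\text{with }K_\kappa\in L^1(\mathbb R^m). \tag{A.1}$$

Call a smooth function $\varrho$ a symbol of order $-j$ if $|\partial^\kappa\varrho(x)|\le C_\kappa(1+|x|)^{-j-|\kappa|}$ for all $\kappa$. From $(1-ix\cdot\nabla)K=(1+x^2)K$ we obtain

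$$\varrho K=-i\,\nabla\cdot\Big(\frac{x\varrho}{1+x^2}K\Big)+\Big(\frac{\varrho}{1+x^2}+i\,\nabla\cdot\frac{x\varrho}{1+x^2}\Big)K .$$

If $\varrho$ has order $-j$, all coefficients of $K$ on the right have order $-j-1$. Starting from $\varrho=1$ and applying this identity $m+1$ times proves (A.1).

Choose $\gamma'<\gamma$ with $1/(4\gamma')<r$, and write

$$h=e^{-\gamma'\chi(x_1)}(g_1+g_2),\qquad g_1\in L^1,\quad g_2\in W^{m+1,\infty}.$$

For $y\ge0$, put $e_y(x)=\exp(yx_1-\gamma'\chi(x_1))$. On $\{x_1\le1\}$, its derivatives up to order $m+1$ are bounded by $C(1+y)^{m+1}e^y$. On $\{x_1\ge1\}$, it is $e^{y^2/(4\gamma')}$ times a translate of $e^{-\gamma'x_1^2}$. Hence $\|e_y\|_{W^{m+1,\infty}}\le Ce^{ry^2}$. Define

$$u(t+iy)=e^{-ty-iy^2/2}\Big[K*(e_yg_1)+\sum_{|\kappa|\le m+1}K_\kappa*\partial^\kappa(e_yg_2)\Big](t,\xi'). \tag{A.2}$$

Since $K\in L^\infty$ and $K_\kappa\in L^1$, this function satisfies (5.1), uniformly in $\xi'$.

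If $g_1$ and $g_2$ have compact support, the bracket equals $K*(e^{yx_1}h)$ by (A.1). Expanding the square in the exponent of $K$ then gives

$$u(z)=\int K\big((z,\xi')-x\big)h(x)\,dx .$$

This function is entire in $z$, jointly continuous in $(z,\xi')$, and equal to $\mathcal Dh(z,\xi')$ for real $z$.

In general, replace $g_j$ by $\phi(x/n)g_j$, where $\phi\in C_c^\infty$ equals $1$ on the unit ball. The modified $g_1$ converges to $g_1$ in $L^1$. The modified $g_2$ stays bounded in $W^{m+1,\infty}$ and agrees with $g_2$ for $|x|\le n$. As $K_\kappa\in L^1$, the corresponding functions (A.2) converge to $u$ locally uniformly in $(t,y,\xi')$ for $y\ge0$. Thus $u$ is continuous for $y\ge0$ and holomorphic in $t+iy$ for $y>0$. At $y=0$ the approximations are uniformly bounded, so they also converge in $\mathscr S'(\mathbb R^m)$. Continuity of $\mathcal D$ on $\mathscr S'$ gives $u(t)=\mathcal Dh(t,\xi')$.

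Finally, let $y=0$ and $t\to+\infty$. The first term in (A.2) tends to zero by (2.1) and the Riemann–Lebesgue lemma. The remaining terms tend to zero by dominated convergence, because $\partial^\kappa(e_0g_2)$ is bounded and tends to zero uniformly as $x_1\to+\infty$. ∎
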